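# Limits of the smoothing technique in Semidefinite Optimization: a lower bound for randomized methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's smoothing scheme minimizes the maximal eigenvalue of an $n\times n$ matrix $C+A(y)$ over the unit Euclidean ball with error $O(\|A\|\sqrt{\ln n}/N)$ after $N$ iterations. We prove that the power $\frac12$ of the logarithm cannot be lowered by any method that learns $A$ through evaluations of this operator and its adjoint. The method may be randomized, may compute exactly, and may make $M\ge N$ evaluations in each of its $N$ rounds. If $\Lambda=\min\{N,\ln n/\ln M\}$ exceeds an absolute constant, then its worst-case error is at least $\|A\|\Lambda^{1/2-o(1)}/N$, where $o(1)\to0$ as $\Lambda\to\infty$. This determines the optimal rate up to a factor $N^{o(1)}$ whenever $M$ and $\ln n$ are fixed powers of $N$. The main tool is a small Gaussian perturbation which conceals one semidefinite problem from an exact oracle until another one has been solved.

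**Keywords:** semidefinite optimization, smoothing technique, lower complexity bounds, randomized methods, maximal eigenvalue, random matrices.

## 1 Introduction

**Motivation.** Consider the problem
$$\phi^*=\min_{y\in R^m}\{\phi(y)\stackrel{\rm def}{=}\lambda_{\max}(C+A(y)):\ \|y\|\le1\},\qquad \|A\|\le1,\tag{1.1}$$
where $A$ is a linear operator whose values are symmetric $n\times n$ matrices. Nesterov [9, (4.7)] showed that an $\epsilon$-solution can be found in $O(\sqrt{\ln n}/\epsilon)$ iterations. Each iteration evaluates $A$ and $A^*$ once. The logarithm comes from the error of the entropy approximation of $\lambda_{\max}$. One may therefore hope to remove it by another approximation, by a bundle of eigenvectors [4], or by randomization, which is known to reduce the cost of an iteration [1].

For diagonal matrices, the logarithm can indeed be removed from the term of order $1/\epsilon$. Karmarkar, O'Carroll and Sidford [5] solve this case with $\epsilon^{-2/3}$ evaluations, up to logarithmic factors. Their exponent is optimal, as was shown by Kornowski and Shamir [6] for deterministic methods and by Wu and Fang [13] for randomized ones. For general matrices, problem (1.1) includes the minimization of a Euclidean residual. This gives a deterministic lower bound of order $1/\epsilon$ (Nemirovsky [8], Ouyang and Xu [11]). Randomized lower bounds for linear equations appear in [2], [3]. None of these lower bounds accounts for the factor $\sqrt{\ln n}$, and we know of no published one that does.

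In this paper we show that the power of this factor is optimal, even for randomized methods. We place $k$ Euclidean problems on nested subspaces. Each of them takes about $N/k$ rounds, and together they leave an error of order $\sqrt k/N$. The difficulty is to make a method solve them one after another, since one exact evaluation of $A$ at a random point can expose the subspaces. We overcome it by hiding each problem in Gaussian noise, which is a fixed part of the operator and hardly changes the objective.

**Contents.** Section 2 describes the oracle and collects some facts on Gaussian perturbations. The reduction of exact answers to noisy ones follows Simchowitz, El Alaoui and Recht [12]. The second moment computation is the usual one for spiked matrices [7]. In Section 3 we prove our main tool, which hides one operator behind another (Theorem 1). In Section 4 we build the hard problems. Their elementary part combines the telescoping chains of [6], [8], [11] with a linear version of pointer chasing [10]. We then arrange $k$ such parts in a hierarchy, for which $\ln n$ is only $k^{1+o(1)}\ln M$. In Section 5 we derive the lower bound stated in the abstract (Theorem 2). It improves on the order $1/N$ only when $n$ grows faster than every power of $M$.

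**Notation.** Vectors are measured in the Euclidean norm, and $P_{\mathcal Y}$ is the orthogonal projector onto a subspace $\mathcal Y$. The space $\mathcal S_n$ of symmetric matrices has the inner product $\langle X,Y\rangle=\operatorname{tr}XY$, the Frobenius norm $\|X\|_F$ and the spectral norm $\|X\|_\infty$. For $A:R^m\to\mathcal S_n$ we put
$$\|A\|=\max_{\|y\|\le1}\|A(y)\|_\infty .$$
By $\mathcal B(b,q)\subseteq\mathcal S_{bq}$ we denote the space of block-diagonal matrices with $b$ blocks of size $q$. A *standard Gaussian* element of a Euclidean space has independent $\mathcal N(0,1)$ coordinates in an orthonormal basis. The *distance* between distributions is the total variation distance.

## 2 Operator oracle and Gaussian masks

A *direct query* $y$ returns $A(y)$, and an *adjoint query* $X$ returns $A^*(X)$. The queries are arbitrary and the answers are exact. An *$(N,M)$-method* knows $C$, $m$ and $n$, and works in $N$ rounds. In each round it submits at most $M$ queries, which are measurable functions of a random seed and the answers from earlier rounds. At the end it outputs a point $\bar y$ with $\|\bar y\|\le1$. All other computations are free.

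In Sections 2–4 we fix an integer $K\ge10^4$ and put
$$\delta=K^{-2}.$$
We assume there that *all matrices have size at most $e^K$*. This will be checked in Section 5.

A *$T$-round player* queries in the same way, except that it fixes in advance a limit on the number of queries in each round. The sum of these limits is at most $K$. Let $\mathcal Y$ be the span of its direct queries. For a random pair consisting of an operator $A$ and a unit vector $v$, define
$$w_T(A,v,\eta)=\sup\ {\rm Prob}\{\|P_{\mathcal Y}v\|>\eta\},$$
where the supremum is over all $T$-round players. This value does not increase if $A$ is followed by a fixed linear map.

We call $\Gamma:R^m\to\mathcal B(b,q)$ a *mask* if $\Gamma(e_i)=\sigma g_i$, where the $g_i$ are independent standard Gaussian elements of $\mathcal B(b,q)$ and
$$\sigma=\frac{\delta}{16\sqrt{\max\{m,q\}}}.\tag{2.1}$$
We call $\sigma$ the *level* of the mask. The next three facts are standard, and they are proved in the Appendix.

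**Lemma 1** *If $q\ge K$, then ${\rm Prob}\{\|\Gamma\|>\delta\}\le e^{-K}$.*

**Lemma 2** *Let a mask $\Gamma$ be independent of an operator $S$ and of all other data. The answers of the exact oracle for $S+\Gamma$ can be reproduced, with the correct joint distribution with $S$ and the other data, from the noisy oracle*
$$y\mapsto S(y)+\sigma g,\qquad X\mapsto S^*(X)+\sigma g',$$
*which draws new standard Gaussian elements $g,g'$ at each call. The noisy oracle is called at the Gram–Schmidt orthonormalizations of the direct queries and of the adjoint queries, in the same rounds.*

**Lemma 3** *Consider two experiments with the same random data. Let the $t$-th answer be $a_t+g_t$ in the first and $a_t+\Delta_t+g_t$ in the second. Here the $g_t$ are new standard Gaussian elements, and $a_t,\Delta_t$ are given functions of the data and the earlier answers. Then the distance between the two joint distributions of data and answers is at most*
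$$\delta+{\rm Prob}\Big\{\sum_t\|\Delta_t\|^2>\delta^2\Big\},$$
*where the probability refers to the first experiment.*

We also use two properties of uniform distributions.

**(U1)** Let independent uniform orthogonal matrices be probed by adaptively chosen products with them and with their transposes. Given the answers, they remain independent, and each is uniform among the orthogonal matrices consistent with its answers. This follows by induction from invariance.

**(U2)** If $\varphi$ is uniform on the unit sphere of $R^p$ and $\|a\|=1$, then the even moments of $\sqrt p\langle a,\varphi\rangle$ do not exceed those of $\mathcal N(0,1)$. Hence,
$$E\,e^{p\langle a,\varphi\rangle^2/4}\le\sqrt2,\qquad {\rm Prob}\{p\langle a,\varphi\rangle^2>\tau\}\le2e^{-\tau/2}.$$

A *key* is a pair $(\omega_*,\varphi)$ of independent elements, which are uniform in $\{1,\dots,R\}$ and on the unit sphere of $R^p$. A signal placed according to an unknown key can be neither detected nor located.

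**Lemma 4** *Let $H_t$ be finitely many fixed symmetric matrices with $\sum_t\|H_t\|_F^2\le p/4$. Suppose that for all $t$ and all $\omega\le R$ we observe*
$$Z_{\omega,t}=\mathbf 1\{\omega=\omega_*\}\,H_t\otimes\varphi\varphi^T+g_{\omega,t},$$
*where the $g_{\omega,t}$ are independent standard Gaussian symmetric matrices.*

1. *The distance from the distribution of $Z$ to that of pure noise is at most $R^{-1/2}$.*
2. *Let weights $\pi_\omega\ge0$ with $\sum_\omega\pi_\omega\le1$ be computed from $Z$ and independent randomness. Then $E\,\pi_{\omega_*}\le2R^{-1/2}$.*

**Proof:**
Let $E_0$ denote expectation under pure noise. Let $\ell_\omega$ be the density of $Z$, given $\omega_*=\omega$, with respect to pure noise. Under $E_0$ the variables $\ell_\omega$ are independent and have mean one. If $\varphi'$ is an independent copy of $\varphi$, then Gaussian integration and (U2) give
$$E_0\ell_\omega^2=E\exp\Big(\langle\varphi,\varphi'\rangle^2\sum_t\|H_t\|_F^2\Big)\le\sqrt2 .$$
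Thus, the distance in Item 1 is $\frac12E_0|\frac1R\sum_\omega\ell_\omega-1|\le R^{-1/2}$. Further,
$$E\,\pi_{\omega_*}=\frac1RE_0\sum_\omega\ell_\omega\pi_\omega\le\frac1R\Big(E_0\sum_\omega\ell_\omega^2\Big)^{1/2}\le2R^{-1/2}.\qquad\square$$

## 3 Hiding a linear operator

Fix $\beta\in(0,1]$. Suppose we are given two independent random collections.

- The first is $(A_1,v_1,\psi_1)$. Here $A_1$ is a linear operator on $R^{m_1}$ and $v_1\in R^{m_1}$ is a unit vector. The unit vector $\psi_1\in R^{b_1q_1}$ is supported in one of $b_1$ blocks of size $q_1$.
- The second is $(A_2,v_2)$. Here $A_2:R^{m_2}\to\mathcal B(b_2,q_2)$, and $v_2\in R^{m_2}$ is a unit vector.

Define
$$m=m_1+m_2,\quad p=K^{12}q_2^2,\quad R=b_2^4m^6,\quad q=q_1q_2p,\quad b=b_1b_2R .\tag{3.1}$$
We identify $R^{bq}$ with $R^{b_1q_1}\otimes R^{b_2q_2}\otimes R^{Rp}$, so that its blocks are indexed by triples of blocks.

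Draw independent keys $(\omega_i,\varphi_i)$, $i=1,\dots,b_2$. Let $\chi_i\in R^{Rp}$ be equal to $\varphi_i$ in block $\omega_i$ and to zero elsewhere. For $x\in R^{b_2q_2}$, denote by $x_i$ its projection onto block $i$. Then
$$Jx=\sum_i\psi_1\otimes x_i\otimes\chi_i$$
defines an isometric embedding. Draw a uniform orthogonal $m_2\times m_2$ matrix $V$, and define two operators with values in $\mathcal B(b,q)$:
$$S_1(y)=\beta\langle v_1,y\rangle JJ^T,\qquad S_2(y')=JA_2(V^Ty')J^T .$$
Finally, draw independent masks $\Gamma_j:R^{m_j}\to\mathcal B(b,q)$ with levels $\sigma_j$, $j=1,2$. The *lock* is the operator
$$\mathcal L(y,y')=(S_1+\Gamma_1)(y)+(S_2+\Gamma_2)(y').\tag{3.2}$$

We show that, until a player has found $v_1$, all its work with the lock is worth only one round of work with $A_2$.

**Theorem 1** *Let $\eta_1,\eta_2>0$ and $T_1,T_2\ge1$. Assume that*
$$m_2\ge q,\qquad \eta_1^2\max\{m_1,q\}\le K^6,\qquad{\rm Prob}\{\|A_2\|>K\}\le\delta .\tag{3.3}$$
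*Then the operator $F(y,y')=(A_1(y),\mathcal L(y,y'))$ and the vector $v=(0,Vv_2)$ satisfy*
$$w_{T_1+T_2-1}(F,v,\eta_2)\le w_{T_1}(A_1,v_1,\eta_1)+w_{T_2}(A_2,v_2,\eta_2)+5\delta .$$

**Proof:**
Denote the first two terms on the right by $w'$ and $w''$. Fix a player, and call its first $T_1$ rounds *early*. Its answers can be assembled from separate answers for $A_1$, $S_1+\Gamma_1$ and $S_2+\Gamma_2$. By Lemma 2, we may replace the last two by noisy oracles for $S_1$ and $S_2$. Their direct queries form orthonormal sequences $y_t$ and $y'_t$, and their adjoint queries have unit Frobenius norm. We call this the *true* experiment.

The *modified* experiment differs from it only in the early rounds, in two respects:

- the adjoint answers for $S_1$ and $S_2$ are pure noise;
- in the direct answers for $S_1$, the coefficient $\langle v_1,y_t\rangle$ is replaced by its projection $\theta_t$ onto $[-\eta_1,\eta_1]$.

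**1. The early answers can be prepared in advance.** In the early rounds of the modified experiment, $V$ enters only through the vectors $V^Ty'_t$. By (U1), we can generate them as follows. Draw a uniform orthogonal matrix $V_0$ and use $\xi_t=V_0^Te_t$ in place of $V^Ty_t'$. After the early rounds, set $V=UV_0$, where $U$ is an orthogonal matrix determined by the queries and satisfying $Ue_t=y'_t$. This gives the correct joint distribution.

For $t=1,\dots,K$, prepare the matrices
$$Z_t=\beta\eta_1JJ^T+\sigma_1g_t,\qquad Z'_t=JA_2(\xi_t)J^T+\sigma_2g'_t .\tag{3.4}$$
We answer an early query $y'_t$ by $Z_t'$, and an early query $y_t$ by
$$\frac{\theta_t}{\eta_1}Z_t+\Big(1-\frac{\theta_t^2}{\eta_1^2}\Big)^{1/2}\sigma_1g''_t .\tag{3.5}$$
Here $g_t,g_t',g_t''$ are independent standard Gaussian elements. Thus, the early rounds depend on the keys only through the matrices (3.4).

**2. Success in the modified experiment.** A $T_2$-round player for $A_2$ can simulate this experiment. It draws $(A_1,v_1,\psi_1)$, the keys, $V_0$ and all the noise itself. In its first round it asks for $A_2(\xi_t)$ for all $t$ up to the sum of the early limits. This suffices to simulate all early rounds. Each later query needs at most one query to $A_2$, so the total limit is still at most $K$.

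Let $\mathcal Y'$ be the span of all the $y_t'$. The direct queries of the new player span a space containing $V^T\mathcal Y'$, and
$$\|P_{\mathcal Y}v\|\le\|P_{\mathcal Y'}Vv_2\|=\|P_{V^T\mathcal Y'}v_2\| .$$
Hence, in the modified experiment, ${\rm Prob}\{\|P_{\mathcal Y}v\|>\eta_2\}\le w''$.

**3. The signals are weak.** Let $G$ be the event that $\|A_2\|\le K$ and that all entries of $A_2(\xi_1),\dots,A_2(\xi_K)$ have squares at most $6K^3/m_2$. Each entry is a linear function of $\xi_t$ with norm at most $\|A_2\|$. Therefore, by (U2),
$${\rm Prob}(G^c)\le\delta+Ke^{2K}\cdot2e^{-3K}\le2\delta .$$

Fix both collections and $V_0$ so that $G$ holds. Let $i_*$ be the block of $\psi_1$. For each $i$, the blocks $(i_*,i,\omega)$, $\omega\le R$, of the matrices $Z_t/\sigma_1$ and $Z'_t/\sigma_2$ have the form considered in Lemma 4. By (2.1) and (3.3), the sum of the squared norms of their signals is at most
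$$\frac{K\eta_1^2q_2}{\sigma_1^2}+\frac{Kq_2^2\cdot6K^3}{m_2\sigma_2^2}\le256K^{11}q_2+1536K^8q_2^2\le\frac p4 .$$
These groups of blocks are independent for different $i$, and all other blocks are pure noise.

**4. The direct answers are rarely changed.** Let $W$ be the event that $|\langle v_1,y_t\rangle|>\eta_1$ for some early query. By Item 1 of Lemma 4, replacing all matrices (3.4) by pure noise changes the conditional probability of $W$ by at most $b_2R^{-1/2}\le\delta$.

After this replacement, (3.5) is new noise of level $\sigma_1$, whatever the value of $\theta_t$. The early rounds can then be run by a $T_1$-round player for $A_1$ alone, whose direct queries have the same span as the early $y_t$. Averaging over the data fixed in Step 3, we get
$${\rm Prob}(W\cap G)\le w'+\delta .$$

**5. The adjoint answers are changed very little.** Keep the conditioning of Step 3. Let $X$ be an early adjoint query to a noisy oracle, and let $X_{[i]}$ be its block $(i_*,i,\omega_i)$. For $j=1,2$ we have
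$$\|S_j^*(X)\|^2\le\Big(K\sqrt{q_2}\sum_i\|X_{[i]}\|_F\Big)^2\le K^2q_2b_2\sum_i\|X_{[i]}\|_F^2 .$$
Item 2 of Lemma 4 gives $E\|X_{[i]}\|_F^2\le2R^{-1/2}$. There are at most $2K$ such queries, and $\sigma_j^{-2}\le256K^4m$. Hence, the sum $\Sigma$ of the values $\|S^*_j(X)\|^2/\sigma_j^2$ over these queries satisfies
$$E\,\Sigma\le1024K^7mq_2b_2^2R^{-1/2}=1024K^7q_2m^{-2}\le\delta^3 .$$
The last inequality uses $m\ge q\ge K^{12}q_2$. By Markov's inequality, ${\rm Prob}(\{\Sigma>\delta^2\}\cap G)\le\delta$.

It remains to divide each noisy answer by its level and to apply Lemma 3, with the modified experiment as the first one. Outside $W$, the sum of the squared shifts equals $\Sigma$. Thus, the distance between the experiments is at most
$$\delta+2\delta+(w'+\delta)+\delta=w'+5\delta .$$
Together with Step 2, this proves the theorem. □

Note that $p$ in (3.1) does not depend on the first collection, and $R$ does not depend on $b_1$. This is what will keep the matrices small enough.

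## 4 Problems with many stages

Fix an integer $L$ with $2\le L<K$, and put $\beta=L^{-1/2}$. Let $k\le K$ and $D\ge q\ge K^{12}$ be integers.

A *$k$-stage problem with parameters $(b,q,D)$* is a random collection $(A,A^\circ,s,v,\psi)$. It consists of operators $A,A^\circ:R^m\to\mathcal B(b,q)$ with $D\le m\le D+2q$, a vector $s\in R^m$, a unit vector $v\in R^m$, and a unit vector $\psi\in R^{bq}$ supported in one block. We require four properties.

**(a)** ${\rm Prob}\{\|A-A^\circ\|>(4k-2)\delta\}\le(4k-2)e^{-K}$.

**(b)** $A^\circ(s)=-\beta I$, $\ \langle v,s\rangle=1$, and $\|s\|^2=k(L+2)$.

**(c)** Denote $\tilde A(y)=A^\circ(y)+\beta\langle v,y\rangle\psi\psi^T$ and $\nu(y)=(144\|y\|^2-\langle v,y\rangle^2)^{1/2}$. For all $x$ and $y$,
$$|\langle\tilde A(y)x,x\rangle|\le\nu(y)\,\|x\|\,\|(I-\psi\psi^T)x\| .$$

**(d)** $w_{k(L-1)+1}\big(A,v,\sqrt{K^3/D}\big)\le(12k-5)\delta$.

Property (c) implies
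$$\langle A^\circ(y)\psi,\psi\rangle=-\beta\langle v,y\rangle,\qquad\|A^\circ\|\le13 .\tag{4.1}$$
In particular, by (a), ${\rm Prob}\{\|A\|>14\}\le\delta$. Thus, (b) provides a good point, (4.1) says that every good point is correlated with $v$, and (d) says that such a point is hard to find.

**Lemma 5** *Let $Q_0=(LK^{11}+1)K^{12}\le K^{24}$. For every $D\ge Q_0$ there is a one-stage problem with parameters $(b,Q_0,D)$ and $b\le D^7$.*

**Proof:**
Put $d=K^{11}$ and draw independent uniform orthogonal $d\times d$ matrices $O_1,\dots,O_L$. Let $x_0=e_1$ and $x_t=O_tx_{t-1}$. For $y=(y_0,\dots,y_L)\in(R^d)^{L+1}$, define
$$z(y)=(O_ty_{t-1}-y_t)_{t=1}^L,\qquad A_0(y)=\begin{pmatrix}0&z(y)^T\\ z(y)&0\end{pmatrix}-\beta\langle x_0,y_0\rangle I .$$
Define also
$$s_0=(x_0,\dots,x_L),\qquad v_0=(0,\dots,0,x_L),\qquad\psi_0=\tfrac1{\sqrt2}(1,\beta x_1,\dots,\beta x_L).$$
Then $\|A_0\|\le3$ and $A_0(s_0)=-\beta I$. Since
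$$\langle x_t,O_ty_{t-1}-y_t\rangle=\langle x_{t-1},y_{t-1}\rangle-\langle x_t,y_t\rangle,$$
we also have $\langle A_0(y)\psi_0,\psi_0\rangle=-\beta\langle v_0,y\rangle$.

Let us prove that
$$w_L(A_0,v_0,K^{-3})\le\delta .\tag{4.2}$$
A query to $A_0$ needs one product with each $O_t$, or one with each transpose. We give the player all these products, and we disclose $O_t$ completely after round $t$. For $t<L$, let $\mathcal E_t$ be the subspace on which the products of the first $t$ rounds specify $O_{t+1}$. Let $\mathcal E_L$ be the span of the last components of all direct queries. All these spaces have dimension at most $K$, and $\mathcal E_0=\{0\}$.

Condition on the seed and on the information available after round $t-1$. By (U1), the vector $x_t=O_tx_{t-1}$ is a sum of two parts. One is known and has length $\|P_{\mathcal E_{t-1}}x_{t-1}\|$. The other is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $d-K$. The space $\mathcal E_t$ now depends only on $O_{t+1}$, and it is fixed if $t=L$. So it is conditionally independent of $x_t$. Therefore,
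$$E\|P_{\mathcal E_t}x_t\|^2\le E\|P_{\mathcal E_{t-1}}x_{t-1}\|^2+\frac K{d-K}.$$
Hence, $E\|P_{\mathcal Y}v_0\|^2\le LK/(d-K)\le K^{-8}$, and (4.2) follows from Markov's inequality.

Next we attach a lock, in order to reduce the threshold $K^{-3}$ to $\sqrt{K^3/D}$. Take $(A_0,v_0,1)$ as the first collection, with $b_1=q_1=1$. For the second one, let $v_2$ be uniform on the unit sphere of $R^D$, and let $A_2(y')=-\beta\langle v_2,y'\rangle$, with $b_2=q_2=1$. The queries of the first round are independent of $v_2$. By Markov's inequality,
$$w_1\big(A_2,v_2,\sqrt{K^3/D}\big)\le\delta .$$
The lock has blocks of size $K^{12}$, and $m_1=(L+1)d\le K^{12}$. Thus, (3.3) holds with $\eta_1=K^{-3}$. Define
$$\begin{aligned}A(y,y')&=A_0(y)\otimes I+I\otimes\mathcal L(y,y'),\\ A^\circ(y,y')&=A_0(y)\otimes I+\beta\big(\langle v_0,y\rangle-\langle Vv_2,y'\rangle\big)\,I\otimes\chi_1\chi_1^T,\end{aligned}$$
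and put $s=(s_0,Vv_2)$, $v=(0,Vv_2)$, $\psi=\psi_0\otimes\chi_1$. These matrices have $m^6\le D^7$ blocks of size $Q_0$.

Property (a) follows from Lemma 1, and (b) by substitution. Theorem 1 with $T_1=L$ and $T_2=1$ gives (d). For (c), note that $\|\tilde A\|\le4+\sqrt2<5.5$, and that every value $H$ of $\tilde A$ satisfies $\langle H\psi,\psi\rangle=0$. Writing $x=\alpha\psi+x^\perp$ with $x^\perp\perp\psi$, we get
$$|\langle Hx,x\rangle|=|\langle Hx^\perp,x+\alpha\psi\rangle|\le2\|H\|_\infty\|x\|\,\|x^\perp\| .$$
Since $\nu(\cdot)\ge11\|\cdot\|$, property (c) follows. □

The next statement joins two problems. Their numbers of stages add, while the bound on the norm stays the same.

**Lemma 6** *Let $q=K^{12}q_1q_2^3\le D$ and $k_1+k_2\le K$. Suppose that we have a $k_1$-stage problem with parameters $(b_1,q_1,q)$ and a $k_2$-stage problem with parameters $(b_2,q_2,D)$. Then there is a $(k_1+k_2)$-stage problem with parameters $(b,q,D)$ and $b\le b_1b_2^5D^7$.*

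**Proof:**
Take the two problems independent, mark their elements by indices 1 and 2, and form the lock (3.2). We have
$$D\le m\le(q+2q_1)+(D+2q_2)\le D+2q,$$
so $b=b_1b_2^5m^6\le b_1b_2^5D^7$. Conditions (3.3) hold with $\eta_1^2=K^3/q$, because $m_1\le3q$ and $m_2\ge D\ge q$. Define
$$\begin{aligned}A(y,y')&=A_1(y)\otimes I+\mathcal L(y,y'),\\ A^\circ(y,y')&=A_1^\circ(y)\otimes I+J\big[\beta\langle v_1,y\rangle I+A_2^\circ(V^Ty')\big]J^T,\end{aligned}$$
and put $s=(s_1,Vs_2)$, $v=(0,Vv_2)$, $\psi=J\psi_2$.

We have added two masks, so (a) follows from Lemma 1. At the point $s$ the expression in square brackets vanishes, which gives (b). Property (d) follows from Theorem 1.

To prove (c), consider the projectors
$$P_1=\psi_1\psi_1^T\otimes I\ \succeq\ P_2=JJ^T\ \succeq\ P_3=\psi\psi^T .$$
We have
$$\tilde A(y,y')=\tilde A_1(y)\otimes I-\beta\langle v_1,y\rangle(P_1-P_2)+J\tilde A_2(V^Ty')J^T .$$
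Let $\|x\|=1$. For the first term, write $x=\sum_jx_j\otimes e_j$, apply (c) to each $x_j$, and use the Cauchy–Schwarz inequality. For the last term, apply (c) to $J^Tx$. We obtain
$$\begin{aligned}|\langle\tilde A(y,y')x,x\rangle|&\le\nu_1(y)\|(I-P_1)x\|+|\langle v_1,y\rangle|\,\|(P_1-P_2)x\|+\nu_2(V^Ty')\|(P_2-P_3)x\|\\ &\le\big(\nu_1(y)^2+\langle v_1,y\rangle^2+\nu_2(V^Ty')^2\big)^{1/2}\|(I-P_3)x\| .\end{aligned}$$
The square root in the last line equals $\nu(y,y')$. □

If we add the stages one at a time, the logarithm of the matrix size grows as $k^2\ln K$. We do better by arranging them in a tree with $h$ levels and $r$ branches at each node.

**Lemma 7** *Let $r\ge2$ and $h\ge0$ be integers with $r^h\le K$, and put $\kappa_h=9\cdot5^h-2$. There exist $Q_h$ and $B_h\ge1$ satisfying*
$$\ln Q_h\le(4r)^h\ln Q_0,\qquad\ln B_h\le12r(20r)^h\ln Q_0,$$
*such that for every $D\ge Q_h$ there is an $r^h$-stage problem with parameters $(b,Q_h,D)$ and $b\le B_hD^{\kappa_h}$.*

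**Proof:**
For $h=0$ this is Lemma 5, with $B_0=1$. Let $h\ge1$. Define
$$q^{(1)}=Q_{h-1},\qquad q^{(j)}=K^{12}q^{(j-1)}Q_{h-1}^3,\quad j=2,\dots,r,\qquad Q_h=q^{(r)} .$$
Since $Q_{h-1}\ge K^{12}$, we have $Q_h\le Q_{h-1}^{4r}$. Put $D_j=q^{(j+1)}$ for $j<r$, and $D_r=D$.

Start from a problem of level $h-1$ with third parameter $D_1$. For $j=2,\dots,r$, apply Lemma 6 with the current problem as the first one, and a problem of level $h-1$ with third parameter $D_j$ as the second. The result has block size $q^{(j)}$ and third parameter $D_j$, as the next step requires.

Since $5\kappa_{h-1}+7\le\kappa_h$, the $j$-th problem contributes a factor of at most $B_{h-1}^5D_j^{\kappa_h}$ to the number of blocks. So we can take $B_h=B_{h-1}^{5r}Q_h^{r\kappa_h}$, and
$$\ln B_h\le\big(3r(20r)^h+9r(20r)^h\big)\ln Q_0 .\qquad\square$$

## 5 Lower bound for minimizing the maximal eigenvalue

**Theorem 2** *Let $N\le M$ and $n$ be positive integers such that*
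$$\Lambda=\min\Big\{N,\frac{\ln n}{\ln M}\Big\}\ge10^5 .$$
*Then there exist $m\le n$ and a random operator $A:R^m\to\mathcal S_n$ with $\|A\|\le1$ having the following property. For problem (1.1) with $C=0$, the output of every $(N,M)$-method satisfies*
$$\phi(\bar y)-\phi^*\ \ge\ \frac{\sqrt\Lambda\;e^{-4\sqrt{\ln\Lambda}}}{40000\,N}\tag{5.1}$$
*with probability at least $1-1/M$.*

**Proof:**
Let $h\ge1$ be the largest integer with $1224\cdot40^h2^{h^2}\le\Lambda$. Put
$$r=2^h,\qquad k=r^h=2^{h^2},\qquad K=M^3,\qquad L=\lceil N/k\rceil+1 .$$
Then $k\le N$ and $h\le\sqrt{\log_2\Lambda}$. Maximality of $h$ gives $\Lambda\le10^5\cdot160^hk$. Therefore,
$$\sqrt k\ge\tfrac1{317}\sqrt\Lambda\,e^{-4\sqrt{\ln\Lambda}} .\tag{5.2}$$

Take the $k$-stage problem of Lemma 7 with $D=Q_h$. Since $\ln Q_0\le72\ln M$, its matrix size $n'=bQ_h$ satisfies
$$\ln n'\le(12r+9)(20r)^h\ln Q_0\le1224\cdot40^hk\ln M\le\Lambda\ln M\le\min\{\ln n,K\}.$$
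No intermediate matrix is larger than the final one, so the size assumption of Section 2 holds. Also, $m\le3Q_h\le n'$.

Let us regard the output $\bar y$ of a method as one more direct query. Then the method becomes a player with $NM+1\le K$ queries and $N+1\le k(L-1)+1$ rounds. By (a) and (d), with probability at least $1-13k\delta\ge1-1/M$ we have
$$\|A-A^\circ\|\le4k\delta,\qquad|\langle v,\bar y\rangle|\le\sqrt{K^3/D}\le\delta .$$
On this event, (4.1) gives $\lambda_{\max}(A(\bar y))\ge-5k\delta$. On the other hand, $L+1\le4N/k$, so (b) gives
$$\lambda_{\max}\Big(A\Big(\frac s{\|s\|}\Big)\Big)\le-\frac1{\sqrt{kL(L+2)}}+4k\delta\le-\frac{\sqrt k}{4N}+4k\delta .$$
Thus, the error of the method is at least $\frac{\sqrt k}{4N}-9k\delta\ge\frac{\sqrt k}{8N}$.

Now replace $A$ by $A/14$ if $\|A-A^\circ\|\le4k\delta$, and by zero otherwise. The new operator has norm at most one, and the error is at least $\sqrt k/(112N)$ with the stated probability. By (5.2), this implies (5.1).

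Finally, to reach the size $n$, append $n-n'$ copies of the entry $A(y)^{(1,1)}$ to the diagonal. This changes neither the norm nor the maximal eigenvalue, and each query to the enlarged operator reduces to one query to $A$. □

By averaging, for each method there is a fixed operator on which (5.1) holds with probability at least $1-1/M$. Let us compare this with the known upper bounds. An iteration of the smoothing scheme [9] or of the subgradient method takes two rounds, with one query in each. The errors of these methods are $O(\sqrt{\ln n}/N)$ and $O(1/\sqrt N)$, respectively. Hence, we have the following consequence.

**Corollary 1** *Fix $\tau>0$ and an integer $a\ge1$. Let $n=\lceil\exp(N^\tau)\rceil$ and $M=N^a$. As $N\to\infty$, the best worst-case expected error of randomized $(N,M)$-methods on the problems (1.1), with $m$ unrestricted, is*
$$N^{-1+\frac12\min\{\tau,1\}+o(1)} .$$
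*This rate is attained by the smoothing scheme for $\tau\le1$ and by the subgradient method for $\tau\ge1$.*

In contrast to the diagonal case, the dependence on $n$ cannot be moved to a term of lower order in $1/\epsilon$.

**Corollary 2** *Let $0\le\theta<\frac12$, $0\le\alpha<1$ and $a\ge1$. There is no randomized method which, for all problems (1.1) and all $\epsilon\in(0,\frac12)$, finds an $\epsilon$-solution with probability at least $\frac12$ using*
$$O\Big(\frac{(\ln n)^\theta\ln^a(1/\epsilon)}\epsilon+\frac{(\ln n)^a}{\epsilon^\alpha}\Big)$$
*queries.*

**Proof:**
Choose $0<\tau<(1-\alpha)/a$. Let $n=\lceil\exp(N^\tau)\rceil$ and $M=N$, and let $\epsilon$ be half of the right-hand side of (5.1). Then $\epsilon=N^{-1+\tau/2+o(1)}$. The number of queries would be at most
$$N^{1-\tau(1/2-\theta)+o(1)}+N^{\alpha+a\tau+o(1)},$$
which is less than $N$ for large $N$. This contradicts Theorem 2. □

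We conclude with three remarks on the scope of these results.

- An iteration of a spectral bundle method [4] with $\ell$ vectors needs one value of $A$ and $O(\ell^2)$ values of $A^*$. Hence, Corollary 1 covers these methods for every bundle size that is polynomial in $N$.
- On the unit ball, the spectral radius of $I+A(y)$ equals $1+\lambda_{\max}(A(y))$. So the same lower bounds hold for minimizing the spectral radius of an affine matrix function with absolute accuracy. They do not address the relative-scale estimate of [9, Section 5].
- For $\ln n\le N$, the bound (5.1) differs from the upper bound of [9] by a factor $O(\sqrt{\ln M}\,e^{4\sqrt{\ln\Lambda}})$. We have not closed this gap. In particular, we do not know whether a randomized method can reach the error $O(1/N)$ when $n$ is a fixed power of $N$.

## 6 Appendix: Some properties of Gaussian perturbations

**Proof of Lemma 1:**
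Put $\mu=\max\{m,q\}$, so that $\mu\ge K\ge\ln b$. Take a $\frac12$-net of the unit sphere of $R^m$ with at most $5^m$ points. In each block, take a $\frac14$-net of the unit sphere with at most $9^q$ points. Then $\|\Gamma\|$ is at most four times the maximum of $|\langle\Gamma(y)x,x\rangle|$ over these nets. Each variable $\langle\Gamma(y)x,x\rangle$ has distribution $\mathcal N(0,\sigma^2)$, and $\delta/4=4\sigma\sqrt\mu$. Therefore,
$${\rm Prob}\{\|\Gamma\|>\delta\}\le2b\cdot45^\mu e^{-8\mu}\le e^{-\mu}\le e^{-K}.\qquad\square$$

**Proof of Lemma 2:**
Process the queries one by one, conditionally on $S$ and the other data. Let $P$ and $P'$ be the projectors onto the spans of the previous direct and adjoint queries. The previous answers determine $(S+\Gamma)P$ and $P'(S+\Gamma)$. We claim that, given these answers, $(I-P')\Gamma(I-P)$ has independent $\mathcal N(0,\sigma^2)$ entries in orthonormal bases of the two complements.

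This is true at the start. By linearity, a new direct query is either redundant or reduces to a unit vector $y$ with $Py=0$. The only unknown part of its answer is $(I-P')(S+\Gamma)(y)$. By the claim, this part is distributed as $(I-P')(S(y)+\sigma g)$, so it can be obtained from the noisy oracle. It reveals one column of the remaining Gaussian matrix, and the other columns are independent of it. Hence, the claim persists. An adjoint query is treated in the same way, with rows in place of columns.

Finally, the orthonormalization uses only the queries and not their answers. So it needs no additional rounds. □

**Proof of Lemma 3:**
Consider a third experiment, in which $\Delta_t$ is added only as long as $\sum_{j\le t}\|\Delta_j\|^2\le\delta^2$. By the chain rule, its relative entropy with respect to the first experiment is at most $\delta^2/2$. By Pinsker's inequality, the distance between them is at most $\delta/2$.

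Run the second and third experiments with the same data and the same noise. They coincide unless $\sum_t\|\Delta_t\|^2>\delta^2$ in the third one. The probability of this event exceeds its probability in the first experiment by at most $\delta/2$. The triangle inequality completes the proof. □
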